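# 1-Bit Compressed Sensing of Cosine-Sparse and Gradient-Sparse Signals via a Product Law

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We ask how many sign measurements are needed for a signal or image with $n$ entries that has $s_1$ nonzero cosine coefficients and $s_2$ nonzero finite differences. Existing guarantees require at least about $\min(s_1,s_2)$. We show that the correct order is $s_1s_2/n$ up to logarithms, so the sampling rates of the two priors multiply. This follows from an entropy bound for vectors that are sparse in two incoherent bases with both supports unknown. Gaussian measurements attain the new order, but the L1-TV model misses it for every choice of its parameters. We also give a fast algorithm with adaptive dithers that attains it and tolerates approximate sparsity. For $s_1=s_2=\sqrt n$, the number of measurements falls from about $\sqrt n$ to a power of $\log n$.

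**INDEX TERMS** 1-bit compressed sensing, discrete cosine transform, total variation, uncertainty principle, adaptivity.

## I. INTRODUCTION

In 1-bit compressed sensing (1-bit CS) [1], a signal $x\in\mathbb R^n$ is observed through
$$y=\operatorname{sign}(Ax+\tau),\qquad A\in\mathbb R^{m\times n}.\tag{1}$$
When $\tau=0$, only the direction of $x$ can be recovered. A known dither $\tau$ makes the magnitude accessible as well [2].

The theory for a single prior is well developed. For $s$-sparse signals, accuracy $\varepsilon$ costs about $s/\varepsilon$ measurements [3], and efficient decoders achieve this [4], [5]. Nearly matching bounds are also known for approximately sparse signals under Gaussian measurements [5], [6]. Adaptive dithers reduce the cost for sparse signals to $O(s\log(en/s)\log(1/\varepsilon))$ [7].

Hou and Liu [8] considered two priors at once, sparsity and gradient sparsity. They analyzed the model
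$$\min_{\|u\|_2\le1}\ -\tfrac1m\langle A^Ty,u\rangle+\lambda_1\|\Psi u\|_1+\lambda_2\|Du\|_1\tag{2}$$
for $\Psi=I$, where $D$ takes finite differences, and proved that $O((s_1+s_2)\varepsilon^{-4}\log n)$ measurements suffice. Their image experiments, however, use sparsity under the discrete cosine transform (DCT), and they attribute the improvement there to combining sparsity with local smoothness. They leave a transform in the L1 term to future work.

This raises the question of how much the two priors are worth together when $\Psi$ is the DCT. We therefore study
$$\Sigma_{s_1,s_2}:=\{x:\|\Psi x\|_0\le s_1,\ \|Dx\|_0\le s_2\}.$$

Earlier work suggests that little is gained. Oymak et al. [9] showed, for broad classes of models, that a combination of norms needs about as many Gaussian measurements as the best single norm. For sparse and disjointed vectors, even nonconvex decoders gain nothing [10]. For sparse low-rank matrices, a nested design does overcome the convex barrier [11]. The closest work is by Oymak and Hassibi [12], who recover a class of signals sparse in both time and frequency from $O(\max(s_1,s_2)\log\log n)$ linear measurements.

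In this paper, we show that the governing quantities are
$$r:=\frac{s_1s_2}{n},\qquad d:=r\log\frac{en}{s_1}\log\frac{en}{s_2}.\tag{3}$$
If $d_i=s_i\log(en/s_i)$ is the usual complexity of the $i$th prior, then $d/n=(d_1/n)(d_2/n)$.

For *known* supports, $r$ is the classical time-bandwidth product [13], [14]. Signals that nearly attain equality in the uncertainty principle are studied in [15]. The difficulty here is that the supports are unknown, and naming an arbitrary support of size $s_i$ already takes about $d_i$ bits. To our knowledge, it has not been shown before that this cost disappears. Our contributions are as follows.

- We bound the entropy of doubly sparse vectors for every pair of incoherent bases. Neither logarithm in (3) can be removed at this level of generality.
- We show that about $r/\varepsilon$ Gaussian sign measurements determine every signal in $\Sigma_{s_1,s_2}$. For full recovery, this is optimal up to logarithms when $n$ is a power of two. Model (2) can need order $\min(s_1,s_2)$ measurements even when $r=1$.
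- We give an algorithm that uses $m=O(r\log^2n\log(n/\varepsilon))$ adaptively dithered measurements and $O(mn)$ operations. For effectively sparse gradients, it needs about $r/\varepsilon^4$ measurements, which is again optimal up to logarithms.

Section II gives notation and lemmas. Section III states the main results, Section IV examines their limits through examples, and Section V concludes. Proofs are in the Appendix.

## II. NOTATIONS AND PRELIMINARY

### A. NOTATIONS

Signals live on an $n_1\times n_2$ grid with $n=n_1n_2$; the one-dimensional case is $n_2=1$. The matrix $D\in\mathbb R^{N\times n}$ lists the differences between neighboring entries, so $n-1\le N\le2n$. The matrix $\Psi$ is the orthonormal DCT-II of the grid, $\psi_0$ is its constant row, and $\Psi_0$ consists of the other rows. For $\Sigma_{s_1,s_2}$ we assume $1\le s_1,s_2<n$ and $r\ge1$.

We write $\mathbb B$ for the Euclidean unit ball and $\mathbb S^{n-1}$ for the unit sphere, and we set $\operatorname{sign}(0)=1$. The letters $C,c_0$ denote positive absolute constants that may change from line to line.

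The operator $\mathcal H_s$ keeps $s$ entries of largest magnitude and sets the others to zero. Put
$$\|v\|_{(s)}:=\|\mathcal H_sv\|_2,\qquad \sigma_s(v)_p:=\|v-\mathcal H_sv\|_p.$$
Finally, $\operatorname{Ent}(E,\varepsilon)$ is the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $E$.

### B. PRELIMINARIES

Call a matrix $W$ with $N\ge2$ rows *$\mu$-flat* if its columns are orthonormal and $|W_{ij}|\le\mu$ for all $i,j$. Necessarily $\mu^2\ge1/N$. For $1\le s_1,s_2\le N$, define
$$\Gamma_{s_1,s_2}:=\{z=Wc:\|c\|_0\le s_1,\ \|z\|_0\le s_2\},\qquad K:=\mu^2s_1s_2.$$
Every $z=Wc$ in this set satisfies $\|z\|_2^2\le\mu\|z\|_1\|c\|_1\le\sqrt K\|z\|_2^2$. Hence the set is $\{0\}$ when $K<1$, which is the uncertainty principle [14].

The first lemma records the classical fact that differences of cosines are sines. All lemmas are proved in Appendix A.

**Lemma 1:** *We have $D=W\Lambda\Psi_0$, where $W$ is $(2/\sqrt n)$-flat and $\Lambda$ is diagonal with entries in $[2/n,3]$. In particular, $D\Sigma_{s_1,s_2}\subset\Gamma_{s_1,s_2}$ with $K=4r$, and*
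$$\|x\|_2\le|\langle\psi_0,x\rangle|+\tfrac n2\|Dx\|_2\quad\text{for all }x.\tag{4}$$

To construct members of $\Sigma_{s_1,s_2}$, let $P_1\mid n_1$ and $P_2\mid n_2$, and put $P=P_1P_2$ and $Q=n/P$. For a $P_1\times P_2$ tile $w$, let $\mathcal Mw$ fill the grid with $Q$ copies of $w/\sqrt Q$, adjacent copies being mirror images.

**Lemma 2:** *The vector $\Psi\mathcal Mw$ consists of the $P$ cosine coefficients of $w$ together with zeros, and $\mathcal Mw$ has no jumps between tiles. If $n$ is a power of two, then $\Sigma_{s_1,s_2}$ contains a subspace of dimension at least $r/8$.*

The next three lemmas are standard; compare [3], [5], [7].

**Lemma 3:** *For all $v,\xi$, we have $\|\mathcal H_s(v+\xi)-v\|_2\le3\|\xi\|_{(s)}+4\sigma_s(v)_2$.*

**Lemma 4:** *Let $E\subset\mathbb S^{p-1}$ and $0<\varepsilon\le1$. Let $A\in\mathbb R^{m\times p}$ be standard Gaussian with*
$$m\ge40\,\varepsilon^{-1}\operatorname{Ent}\big(E,\varepsilon/(100\sqrt p)\big).$$
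*With probability at least $1-e^{-\varepsilon m/20}$, all $x,x'\in E$ with $\operatorname{sign}(Ax)=\operatorname{sign}(Ax')$ satisfy $\|x-x'\|_2\le\varepsilon$.*

**Lemma 5:** *Let $E$ be the ball of radius $\ell$ in a $p$-dimensional subspace.*

1. *If a possibly adaptive and randomized $m$-bit scheme recovers each point of $E$ within $\varepsilon\ell$ with probability at least $1/2$, then $m\ge p\log_2(1/\varepsilon)-1$.*
2. *If $\varepsilon<1/2$ and all points of $E$ can be recovered within $\varepsilon\ell$ from (1) with fixed $A,\tau$, then $m\ge p/(e\varepsilon)$.*

## III. MAIN RESULTS

We first bound the size of the signal class, and then treat direction recovery and full recovery. The theorems are proved in Appendix B.

### A. THE PRODUCT LAW

**Theorem 6:** *For every $\mu$-flat $W$ and $0<\varepsilon\le1$,*
$$\operatorname{Ent}(\Gamma_{s_1,s_2}\cap\mathbb B,\varepsilon)\le C\mu^2s_1s_2\log\frac{eN}{s_1}\log\frac{eN}{s_2}\log\frac2\varepsilon.\tag{5}$$
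*Consequently,*
$$\operatorname{Ent}(\Sigma_{s_1,s_2}\cap\mathbb B,\varepsilon)\le Cd\log(n/\varepsilon).\tag{6}$$

The proof uses Maurey's empirical method [16], which is familiar from restricted isometry estimates [17]. We sample about $K$ coordinates in one basis, up to a logarithm. This is far too few to approximate the vector in that basis. In the other basis, however, the sampling error is small in every coordinate, and thresholding removes most of it.

**Remark 7:** By Dudley's inequality, the squared Gaussian width of $\Gamma_{s_1,s_2}\cap\mathbb B$ is at most $CK\log(eN/s_1)\log(eN/s_2)$. Separating real and imaginary parts extends this to the discrete Fourier transform. Gordon's theorem then shows that $O((s_1s_2/n)\log^2n)$ linear Gaussian measurements distinguish all signals that are $s_1$-sparse in frequency and $s_2$-sparse in time. Unlike [12], this statement supplies no convex decoder.

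### B. DIRECTION RECOVERY

**Theorem 8:** *Let $0<\varepsilon\le1$, and let $A$ be standard Gaussian with*
$$m\ge Cd\,\varepsilon^{-1}\log(n/\varepsilon).\tag{7}$$
*With probability at least $1-e^{-c_0\varepsilon m}$, all $x,x'\in\Sigma_{s_1,s_2}\cap\mathbb S^{n-1}$ with $\operatorname{sign}(Ax)=\operatorname{sign}(Ax')$ satisfy $\|x-x'\|_2\le\varepsilon$.*

Thus any member of the class that is consistent with the signs is an accurate estimate. Model (2) cannot extract this information. The next result adapts the subgradient argument of [9] to sign measurements and approximate recovery.

**Theorem 9:** *Let $n_2=1$ and $n=s_1s_2$, so that $r=1$. There is an $x\in\Sigma_{s_1,s_2}\cap\mathbb S^{n-1}$ with the following property. Let $A$ be standard Gaussian with $1\le m\le10^{-4}\min(s_1,s_2)$, and let $y=\operatorname{sign}(Ax)$. With probability at least $0.9$, simultaneously for all $\lambda_1,\lambda_2\ge0$, every nonzero solution $\hat x$ of (2) satisfies*
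$$\big\|\hat x/\|\hat x\|_2-x\big\|_2>1/8.$$

For $s_1=s_2=\sqrt n$, accuracy $1/8$ is therefore possible with $O(\log^3n)$ Gaussian signs, whereas (2) needs order $\sqrt n$.

### C. FULL RECOVERY

The lifting of [2], also used in [8], extends Theorem 8 to magnitudes.

**Theorem 10:** *Let $0<\varepsilon<1/2$ and assume (7). Let $A$ be standard Gaussian and let $\tau\sim N(0,\ell^2I)$ be independent of $A$. With probability at least $1-e^{-c_0\varepsilon m}$, any two points of $\Sigma_{s_1,s_2}\cap\ell\mathbb B$ with the same measurements (1) are within $\varepsilon\ell$ of each other.*

*If $n$ is a power of two, every pair $A,\tau$ with this property has $m\ge r/(8e\varepsilon)$.*

We know no efficient way to find a consistent point in Theorems 8 and 10. To obtain a fast method, we make the measurements carry out the sampling in the proof of Theorem 6. We divide the coordinates by uniform random variables, as in precision sampling for data streams [18], [19], and detect a dominant coordinate by back-projecting the signs, as in [20].

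Fix $\eta=1/360$ and $R=\lceil C\log N\rceil$ with $C$ sufficiently large. For $h\in\mathbb R^N$ and $\rho>0$, put $t=\rho/\eta^2$. Draw independently a standard Gaussian matrix $G\in\mathbb R^{R\times N}$, a vector $g\sim N(0,I_R)$, and $U_1,\dots,U_N$ uniform on $(0,1)$. Form
$$B=G\operatorname{diag}(1/U_i),\qquad y=\operatorname{sign}(Bh+tg),\qquad v=\sqrt{\pi/2}\;G^Ty/R.$$
Let $i^*$ maximize $|v_i|$, and define
$$\mathcal S(h,\rho):=\begin{cases}t\operatorname{sign}(v_{i^*})\,e_{i^*},&|v_{i^*}|\ge1/\sqrt2,\\0,&\text{otherwise.}\end{cases}$$
This vector has at most one nonzero entry, yet it is nearly unbiased.

**Lemma 11:** *If $\|h\|_1\le\rho$, then $\|\mathbb E\,\mathcal S(h,\rho)-h\|_2\le7\eta\|h\|_2+\eta\rho/\sqrt N$.*

Following [7] and [8], we apply the measurements to the current residual.

---

**Algorithm 1** Adaptive Quantization and Recovery

**Input:** sign measurements of $z$ on request; $W,s_1,s_2$; a norm bound $\ell$; an accuracy $\delta<\ell$.

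1. Set $L=\lceil\log_2(\ell/\delta)\rceil$, $\delta_l=2^{L-l}\delta$, $k=\lceil8\eta^{-6}K\log(2N^3)\rceil$ and $z_0=0$.
2. For $l=1,\dots,L$:
   - Let $\bar Z$ be the average of $k$ independent copies of $\mathcal S(z-z_{l-1},\,2\sqrt{s_2}\,\delta_{l-1})$.
   - Set $c_l=\mathcal H_{s_1}\big(W^T(z_{l-1}+\bar Z)\big)$.
   - Set $z_l=\mathcal H_{s_2}(Wc_l)$.

**Output:** $z_L$.

---

For $z=Dx$, each block of measurements has the form (1), with sensing matrix $BD$ and dither $tg-Bz_{l-1}$. The matrices are drawn in advance, and only the dithers adapt. The decoder repeats the loop on the stored signs. No projection onto the intersection of the two models is needed.

We measure the departure from exact sparsity by
$$\Delta(z):=\sigma_{s_1}(W^Tz)_2+\sigma_{s_2}(z)_2+\sigma_{s_2}(z)_1/\sqrt{s_2}.$$

**Theorem 12:** *Let $W$ be $\mu$-flat with $K\ge1$. Fix $z$ in the range of $W$ with $\|z\|_2\le\ell$ and $\Delta(z)\le\delta/24$. Algorithm 1 uses $O(K\log^2N)$ measurements per round, and $\|z_L-z\|_2\le\delta$ with probability at least $1-L/N^2$.*

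*In particular, for $0<\varepsilon<1/2$, each $x\in\Sigma_{s_1,s_2}\cap\ell\mathbb B$ can be recovered within $\varepsilon\ell$, with this probability and $L=O(\log(n/\varepsilon))$, from*
$$m=O\big(r\log^2n\,\log(n/\varepsilon)\big)$$
*measurements in $O(mn)$ operations. If $n$ is a power of two, every scheme with this accuracy and success probability at least $1/2$ needs $m\ge\frac r8\log_2(1/\varepsilon)-1$.*

The exactly sparse signals of Lemma 2 rely on divisibility. The product law also holds for the effectively sparse class
$$\mathbb K_{s_1,s_2}:=\{z=Wc:\ \|z\|_2\le1,\ \|c\|_1\le\sqrt{s_1},\ \|z\|_1\le\sqrt{s_2}\},$$
and there it is sharp for every signal length.

**Theorem 13:** *Let $K\ge1$ and $0<\varepsilon\le1/2$. With sparsity levels that increase from round to round, Algorithm 1 recovers each $z\in\mathbb K_{s_1,s_2}$ within $\varepsilon$ from $O(K\varepsilon^{-4}\log^2N)$ measurements, with probability at least $1-\lceil\log_2(1/\varepsilon)\rceil/N^2$.*

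*Conversely, take $W$ from Lemma 1 with $n_2=1$ and any $n$, and let $\varepsilon^2\ge\max(s_1,s_2)/n$. Every scheme with this accuracy and success probability at least $1/2$ needs at least $r/(160\varepsilon^4)-2$ bits.*

**Remark 14:** A single L1 constraint costs about $s_i/\varepsilon^2$ bits. Since $r/\varepsilon^4=(s_1/\varepsilon^2)(s_2/\varepsilon^2)/n$, the two rates multiply here too.

## IV. EXAMPLES

We report no numerical experiments, and our constants are not optimized. The following examples show how far the results can be extended.

### A. BOTH LOGARITHMS ARE NEEDED

Let $W$ be the normalized Walsh–Hadamard matrix on $\mathbb F_2^p$. Take $s_2=2^j$ and $s_1=2^{p-j}$ with $0<j<p$, so that $K=1$. The normalized indicator of every $j$-dimensional subspace belongs to $\Gamma_{s_1,s_2}$. This family is also used in [21].

There are at least $2^{j(p-j)}$ such subspaces. Two distinct ones share at most half their points, so their normalized indicators are at distance at least $1$. Hence
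$$\operatorname{Ent}(\Gamma_{s_1,s_2}\cap\mathbb B,1/2)\ge j(p-j)\log2\ge c_0\log\frac{eN}{s_1}\log\frac{eN}{s_2},$$
which matches (5). For $j=\lfloor p/2\rfloor$, any scheme of accuracy $1/3$ needs order $\log^2N$ bits. Algorithm 1 is then optimal up to a constant factor.

### B. WHERE THE RATES DO NOT MULTIPLY

The transform matters. For $\Psi=I$ in one dimension, every signal supported on the first $\min(s_1,s_2)$ entries satisfies both priors. For the Haar and Walsh bases, so does every signal that is constant on $P\le\min(s_1,s_2)$ equal dyadic blocks.

The normalization of approximate sparsity also matters. Theorem 13 measures the constraints and the error on $z=Dx$. Suppose instead that we impose $\|\Psi x\|_1\le\sqrt{s_1}$ and $\|Dx\|_1\le2\sqrt{s_2}$, in direct analogy with [8]. In one dimension, a unit vector spanned by the first $p$ cosines has $\|\Psi x\|_1\le\sqrt p$ and $\|Dx\|_1\le\pi p/\sqrt n$. That class therefore contains a $p$-dimensional unit ball whenever $p\le\min(s_1,\frac2\pi\sqrt{ns_2})$, and Lemma 5 rules out a product law for it.

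## V. CONCLUSION AND FUTURE WORK

Cosine sparsity and gradient sparsity together reduce the complexity of 1-bit CS to $s_1s_2/n$, up to logarithms. Adding the two penalties misses this gain. Sampling in one domain and thresholding in the other achieves it.

Two questions remain. One is whether an efficient decoder can achieve the product law with an unscaled Gaussian matrix. The other is to find the exact logarithmic factors for the DCT, and for general flat matrices when $K$ is large.

## APPENDIX

### A. PROOFS OF THE LEMMAS

**Proof of Lemma 1:** On a path with $p$ points, the cosine vectors are
$$\psi_k(i)=\beta_k\cos\frac{\pi k(i-1/2)}p,\qquad 0\le k<p,$$
with $\beta_0=1/\sqrt p$ and $\beta_k=\sqrt{2/p}$ otherwise. We have $\psi_k(i+1)-\psi_k(i)=\omega_k\phi_k(i)$, where
$$\omega_k=2\sin\frac{\pi k}{2p},\qquad \phi_k(i)=-\sqrt{2/p}\,\sin\frac{\pi ki}p.$$
The vectors $\phi_1,\dots,\phi_{p-1}$ are orthonormal, and $2k/p\le\omega_k\le2$.

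On the grid, with primes marking the second direction,
$$D(\psi_k\otimes\psi'_j)=(\omega_k\,\phi_k\otimes\psi'_j,\ \ \omega'_j\,\psi_k\otimes\phi'_j).$$
For $(k,j)\ne(0,0)$, these vectors are orthogonal, with norms $(\omega_k^2+\omega_j'^2)^{1/2}\in[2/n,3]$. After normalization, their entries are at most $2/\sqrt n$ in magnitude. Take the normalized vectors as the columns of $W$ and their norms as the diagonal of $\Lambda$. The other claims follow. ∎

**Proof of Lemma 2:** The function $\cos(\pi k(i-1/2)/P_1)$ is invariant under each reflection $i\mapsto2jP_1+1-i$. It is also the length-$n_1$ cosine of frequency $kn_1/P_1$. The same holds in the second direction, so $\mathcal M$ maps the cosine basis of the tile into that of the grid. Neighboring entries in different tiles are equal by reflection.

If $n$ is a power of two, let $P$ be the largest power of two not exceeding $s_1$. Fix $j=\min(P-1,\lfloor s_2/(4Q)\rfloor)$ pixels of the tile, and consider the tiles that are constant outside these pixels. Their extensions have at most $P\le s_1$ nonzero cosine coefficients and at most $4jQ\le s_2$ jumps. They form a space of dimension $j+1\ge s_2P/(4n)\ge r/8$. ∎

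**Proof of Lemma 3:** First let $v$ be $s$-sparse. Put $w=\mathcal H_s(v+\xi)$ and $S=\operatorname{supp}v\cup\operatorname{supp}w$. Since $w$ is a best $s$-term approximation of $(v+\xi)_S$,
$$\|w-v\|_2\le2\|\xi_S\|_2\le2\sqrt2\,\|\xi\|_{(s)}.$$
For general $v$, apply this to $\mathcal H_sv$ with perturbation $\xi+v-\mathcal H_sv$, and use the triangle inequality. ∎

**Proof of Lemma 4:** Put $\delta=\varepsilon/(100\sqrt p)$. Choose a representative in $E$ from each set of an optimal cover of diameter $\delta$.

Let $a$ be a row of $A$, let $u$ be a unit vector, and let $a_\perp$ be the part of $a$ orthogonal to $u$. The event $|\langle a,u\rangle|\le\delta\|a\|_2$ implies $|\langle a,u\rangle|\le2\delta\|a_\perp\|_2$. Conditioning on $a_\perp$ bounds its probability by $2\delta\sqrt p$.

Consider two representatives at distance at least $\varepsilon/2$. A row separates them with probability equal to their angle divided by $\pi$. It therefore separates them with both margins above $\delta\|a\|_2$ with probability at least
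$$\varepsilon/(2\pi)-4\delta\sqrt p\ge\varepsilon/10.$$
All such pairs are separated in this way by some row, except with probability at most $\exp(2\operatorname{Ent}(E,\delta)-\varepsilon m/10)\le e^{-\varepsilon m/20}$.

If $\|x-x'\|_2>\varepsilon$, their representatives form such a pair. By the margins, the same row separates $x$ and $x'$. ∎

**Proof of Lemma 5:** For the first claim, fix the randomness so that the scheme succeeds on at least half the volume of $E$. Each output serves at most a fraction $\varepsilon^p$ of that volume. Hence $2^m\varepsilon^p\ge1/2$.

For the second, at least $\varepsilon^{-p}>2^p$ sign patterns must occur, so $m>p$. The number of patterns of $m$ affine halfspaces in $\mathbb R^p$ is at most $\sum_{i\le p}\binom mi\le(em/p)^p$. ∎

**Proof of Lemma 11:** Put $\xi_i=h_i/U_i$ and $\theta=\xi/\sqrt{t^2+\|\xi\|_2^2}$. Rotation invariance gives $\mathbb E[v\mid U]=\theta$. Given $U$, each $v_i$ is an average of $R$ independent variables with bounded subgaussian norm, because $|G_{ji}y_j|=|G_{ji}|$. Thus the event $\mathcal E=\{\|v-\theta\|_\infty\le\eta\}$ fails with probability
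$$\beta\le2Ne^{-c_0\eta^2R}\le\eta^3/(2N).$$

Fix $i$, and assume by symmetry that $h_i\ge0$. Let $f(u)=u/\sqrt{1+u^2}$. This function is increasing, $f(1)=1/\sqrt2$, and $f'\ge1/4$ on $[0,1.2]$.

*Upper bound.* On $\mathcal E$, the $i$th entry $Z_i$ of $Z=\mathcal S(h,\rho)$ cannot be negative. If it is positive, then $f(\xi_i/t)\ge\theta_i\ge1/\sqrt2-\eta$, which forces $\xi_i\ge(1-4\eta)t$. Since $U_i$ is uniform,
$$\mathbb EZ_i\le\frac{h_i}{1-4\eta}+t\beta\le(1+7\eta)h_i+t\beta.$$

*Lower bound.* Let $\xi_{-i}$ be $\xi$ with its $i$th entry removed. Suppose that
$$\xi_i\ge(1+5\eta)t\qquad\text{and}\qquad\|\xi_{-i}\|_2\le\eta t.\tag{8}$$
Then $\theta_i\ge f(1+4\eta)\ge1/\sqrt2+\eta$, and $|\theta_j|\le\eta$ for $j\ne i$. On $\mathcal E$, it follows that $Z_i=t$.

The two events in (8) are independent. The first has probability $h_i/((1+5\eta)t)$. Since $\mathbb E\min(1,a^2/U_j^2)\le2|a|$, the second fails with probability at most
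$$\sum_j\mathbb E\min\Big(1,\frac{\xi_j^2}{\eta^2t^2}\Big)\le\frac{2\|h\|_1}{\eta t}\le2\eta.$$
Therefore
$$\mathbb EZ_i\ge\frac{1-2\eta}{1+5\eta}h_i-2t\beta\ge(1-7\eta)h_i-2t\beta.$$

As $2t\beta\le\eta\rho/N$, we obtain $|\mathbb EZ_i-h_i|\le7\eta|h_i|+\eta\rho/N$ for every $i$. Taking Euclidean norms finishes the proof. ∎

### B. PROOFS OF THE THEOREMS

**Proof of Theorem 6:** We may assume $K\ge1$. Put $a=\min(s_1,s_2)$, $b=\max(s_1,s_2)$ and $d_W=K\log(eN/a)\log(eN/b)$.

*Step 1: one scale.* We show that
$$\operatorname{Ent}(\Gamma_{2s_1,2s_2}\cap\mathbb B,1/2)\le Cd_W.\tag{9}$$
Let $z=Wc$ belong to this set. If $s_1\le s_2$, put $(u,v,M)=(c,z,W)$. Otherwise put $(u,v,M)=(z,c,W^T)$. In either case, $v=Mu$, $\|u\|_1\le\sqrt{2a}$ and $\|v\|_0\le2b$.

Let $Z$ equal $\sqrt{2a}\operatorname{sign}(u_i)e_i$ with probability $|u_i|/\sqrt{2a}$, and zero with the remaining probability. Then $\mathbb EZ=u$. Let $\bar Z$ be the average of
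$$k=\lceil2304K\log(3N/b)\rceil$$
independent copies. Put $\xi=M\bar Z-v$, padded with zeros to length $N$.

The entries of $MZ$ are bounded by $\mu\sqrt{2a}$. With $\sigma^2=2a\mu^2/k$, Hoeffding's inequality gives $\mathbb P(|\xi_j|>w)\le2e^{-w^2/(2\sigma^2)}$, and so $\mathbb Ee^{\xi_j^2/(4\sigma^2)}\le3$. Applying Jensen's inequality twice,
$$\exp\frac{\mathbb E\|\xi\|_{(b)}^2}{4\sigma^2b}\le\frac1b\sum_{j=1}^N\mathbb Ee^{\xi_j^2/(4\sigma^2)}\le\frac{3N}b.$$
Hence some realization satisfies $\|\xi\|_{(b)}^2\le8K\log(3N/b)/k\le1/288$. For this realization, Lemma 3 gives
$$\|\mathcal H_{2b}(M\bar Z)-v\|_2\le3\sqrt2\,\|\xi\|_{(b)}\le1/4.$$

Label $z$ by this value of $\bar Z$. Since $W$ is an isometry, two points with the same label are within $1/2$ of each other. A label is determined by a multiset of $k$ elements from a set of size at most $2N+1$. The number of labels is thus at most
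$$\binom{2N+k}{k}\le\big(e(1+2N/k)\big)^k.$$
Finally, $k\ge K\ge ab/N$ gives $N/k\le(N/a)^2$. The logarithm of the number of labels is at most $Ck\log(eN/a)$, which proves (9).

*Step 2: all scales.* Suppose that $E\subset\Gamma_{s_1,s_2}$ lies within distance $\rho$ of a point $z_0\in\Gamma_{s_1,s_2}$. Then $(E-z_0)/\rho\subset\Gamma_{2s_1,2s_2}\cap\mathbb B$. By (9), $E$ splits into at most $e^{Cd_W}$ pieces of diameter at most $\rho/2$.

Each nonempty piece lies within $\rho/2$ of any of its own points, so the argument can be repeated with the same sparsity levels. Start from $E=\Gamma_{s_1,s_2}\cap\mathbb B$ and $z_0=0$. After $\max(1,\lceil\log_2(1/\varepsilon)\rceil)$ steps, we obtain (5).

*Step 3: the cosine case.* For $x\in\Sigma_{s_1,s_2}\cap\mathbb B$, Lemma 1 gives $Dx\in\Gamma_{s_1,s_2}\cap3\mathbb B$ and $\langle\psi_0,x\rangle\in[-1,1]$. Cover these two sets at diameters $\varepsilon/n$ and $\varepsilon/2$, respectively. Then (4) and (5) give (6). ∎

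**Proof of Theorem 8:** Apply Lemma 4 to $\Sigma_{s_1,s_2}\cap\mathbb S^{n-1}$, and bound its entropy by (6). ∎

**Proof of Theorem 9:** Take $x=\mathcal Me_1$ with $P=s_1$ and $Q=s_2$. By Lemma 2, $\Psi x$ is an $s_1$-sparse unit vector whose entries are at most $\sqrt{2/s_1}$ in magnitude. The vector $Dx$ has exactly $s_2$ nonzero entries, each of magnitude $1/\sqrt{s_2}$. Thus
$$\|\Psi x\|_1\ge\sqrt{s_1/2},\qquad\|Dx\|_1=\sqrt{s_2}.$$

Put $v=A^Ty/m$ and $s=\min(s_1,s_2)$. Suppose that a nonzero solution has direction $u$ with $\|u-x\|_2\le1/8$. The optimality condition is
$$v=\lambda_1\Psi^Tp_1+\lambda_2D^Tp_2+\nu u,\qquad\nu\ge0,$$
where $p_1$ and $p_2$ are subgradients of the L1-norm at $\Psi u$ and $Du$.

If $w$ is $k$-sparse and $p$ is such a subgradient at $w'$, restricting to the support of $w$ gives
$$\langle p,w\rangle\ge\|w\|_1-2\sqrt k\,\|w-w'\|_2.$$
Since $\|D\|\le2$ in one dimension, we get $\langle p_1,\Psi x\rangle\ge\sqrt{s_1}/4$ and $\langle p_2,Dx\rangle\ge\sqrt{s_2}/2$. Also $\langle u,x\rangle\ge1/2$. Therefore
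$$\langle v,x\rangle\ge\tfrac14\sqrt{s/n}\,\big(\lambda_1\sqrt n+2\lambda_2\sqrt n+\nu\big)\ge\tfrac14\sqrt{s/n}\,\|v\|_2.\tag{10}$$

On the other hand, $\langle v,x\rangle$ is nonnegative with mean $\sqrt{2/\pi}$, so it exceeds $10$ with probability at most $0.08$. The part of $v$ orthogonal to $x$ has distribution $N(0,I_{n-1}/m)$. By Chebyshev's inequality, $\|v\|_2^2\ge n/(4m)$ except with probability at most $8/n<0.02$.

Outside these two events, (10) forces $m\ge s/6400$, a contradiction. Neither event depends on $\lambda_1,\lambda_2$. ∎

**Proof of Theorem 10:** Let $F(x)=(x;\ell)/\|(x;\ell)\|_2$. Then (1) equals $\operatorname{sign}([A,\tau/\ell]F(x))$, and $[A,\tau/\ell]$ is standard Gaussian. For $x,x'\in\ell\mathbb B$,
$$\frac{\|x-x'\|_2}{2\ell}\le\|F(x)-F(x')\|_2\le\frac{\|x-x'\|_2}{\ell}.$$
The first inequality is the lifting estimate of [22], restated as [8, Lemma 7]. The second holds because $F(x)$ is the projection of $(x/\ell;1)$ onto the unit ball.

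Apply Lemma 4 to $F(\Sigma_{s_1,s_2}\cap\ell\mathbb B)$ with accuracy $\varepsilon/2$, using (6). The lower bound follows from Lemmas 2 and 5. ∎

**Proof of Theorem 12:** We prove the following statement about one round:

> If $z_{l-1}$ is $s_2$-sparse, $\|z-z_{l-1}\|_2\le\delta_{l-1}$ and $\Delta(z)\le\delta_l/24$, then $\|z-z_l\|_2\le\delta_l$ with conditional probability at least $1-N^{-2}$.

Put $h=z-z_{l-1}$ and $c=W^Tz$. Splitting $h$ along the union of the supports of $\mathcal H_{s_2}z$ and $z_{l-1}$ gives
$$\|h\|_1\le\sqrt{2s_2}\,\delta_{l-1}+\sigma_{s_2}(z)_1\le2\sqrt{s_2}\,\delta_{l-1}.$$
By Lemma 11, the bias $b=\mathbb E\bar Z-h$ satisfies $\|b\|_2\le9\eta\delta_{l-1}$.

Each sample $Z$ has at most one nonzero entry, so $\|W^TZ\|_\infty\le2\mu\sqrt{s_2}\,\delta_{l-1}/\eta^2$. For $\zeta=W^T(\bar Z-\mathbb E\bar Z)$, Hoeffding's inequality gives
$$\mathbb P\big(\|\zeta\|_\infty>\eta\delta_{l-1}/\sqrt{s_1}\big)\le2Ne^{-k\eta^6/(8K)}\le N^{-2}.$$

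Outside this event, $W^T(z_{l-1}+\bar Z)=c+W^Tb+\zeta$ with $\|W^Tb+\zeta\|_{(s_1)}\le10\eta\delta_{l-1}$. Since $z=Wc$, two applications of Lemma 3 yield
$$\|c_l-c\|_2\le30\eta\delta_{l-1}+4\sigma_{s_1}(c)_2,$$
$$\|z_l-z\|_2\le3\|c_l-c\|_2+4\sigma_{s_2}(z)_2\le90\eta\delta_{l-1}+12\Delta(z)\le\delta_l.$$
This proves the one-round statement. As $\delta_0\ge\ell$, induction and a union bound give the first claim. Each round uses $kR=O(K\log^2N)$ signs.

For $x\in\Sigma_{s_1,s_2}\cap\ell\mathbb B$, the vector $z=Dx$ has $\Delta(z)=0$ and $\|z\|_2\le3\ell$. Run the algorithm with norm bound $3\ell$ and $\delta=\varepsilon\ell/n$. Using $\lceil\log_2(4/\varepsilon)\rceil$ further signs, find by bisection a number $\alpha$ within $\varepsilon\ell/2$ of $\langle\psi_0,x\rangle$. By Lemma 1,
$$\hat x=\alpha\psi_0+\Psi_0^T\Lambda^{-1}W^Tz_L$$
is within $\varepsilon\ell$ of $x$.

Each measurement costs $O(n)$ operations. The matrix $W=D\Psi_0^T\Lambda^{-1}$ and its transpose can be applied in $O(n\log n)$ operations, so the total cost is $O(mn)$. The lower bound follows from Lemmas 2 and 5. ∎

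**Proof of Theorem 13:** *Upper bound.* Take $\ell=1$ and $\delta=\varepsilon$. In round $l$, replace each $s_i$, also in the definition of $k$, by
$$s_i^{(l)}=\min\big(N,\lceil72^2s_i/\delta_l^2\rceil\big).$$
These levels are nondecreasing in $l$. Since $\sigma_s(w)_2\le\|w\|_1/\sqrt s$, each of the three terms of $\Delta(z)$ at these levels is at most $\delta_l/72$. The one-round statement above therefore applies. Round $l$ uses $O(K\delta_l^{-4}\log^2N)$ signs, and the geometric sum is $O(K\varepsilon^{-4}\log^2N)$.

*Lower bound.* Here $W$ is the orthogonal sine matrix of order $n-1$. Put
$$a=\frac{s_1}{4\varepsilon^2},\qquad b=\Big\lfloor\frac{s_2}{4\varepsilon^2}\Big\rfloor,\qquad p=\Big\lfloor\frac{ab}{5n}\Big\rfloor.$$
Then $p\le b\le n/4$ and $p\ge r/(160\varepsilon^4)-1$. We may assume $p\ge1$.

For $1\le j\le p$, consider the vector with entries $\sin(\pi ji/(b+1))$ for $i\le b$ and zero for $i>b$. Let $V$ be the span of these $p$ vectors, and let $z=Wc\in V$. With the boundary values $z_0=z_n=0$, the sine vectors diagonalize the sum of squared differences, both on the whole interval and on the window $\{1,\dots,b\}$. Hence
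$$\sum_k\Big(\frac{2k}n\Big)^2c_k^2\le\sum_{i=0}^{n-1}(z_{i+1}-z_i)^2\le\Big(\frac{\pi p}b\Big)^2\|z\|_2^2.$$
With $\kappa=\pi pn/(2b)$, the Cauchy–Schwarz inequality gives
$$\|c\|_1^2\le\sum_k\Big(1+\frac{k^2}{\kappa^2}\Big)c_k^2\ \sum_{k\ge1}\frac1{1+k^2/\kappa^2}\le\pi\kappa\|z\|_2^2\le a\|z\|_2^2.$$
Also $\|z\|_1^2\le b\|z\|_2^2$. Thus $V\cap2\varepsilon\mathbb B\subset\mathbb K_{s_1,s_2}$. Lemma 5, with relative accuracy $1/2$, gives $m\ge p-1$. ∎
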